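# Compressive Mining at the Optimal Rate: The Bit Cost of Distance Estimation on Compressible Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many datasets are compressible in an orthonormal basis, although each object has its own set of large coefficients. We determine, up to absolute constants, how many bits must be kept per object for Euclidean distances to be estimated from the compressed objects alone.

At additive error $\tau$ and fixed confidence, an object with coefficients $X_1,\dots,X_N$ costs $\sum_i\log(1+X_i^2/\tau^2)$ bits. One encoder attains this cost on every object, and it is optimal on every class that is closed under shrinking coefficients. The formula has no term for the positions of the large coefficients. We also obtain the cost for every decay profile, dimension and failure probability. That lower bound holds even if the query is uncompressed and the whole database is encoded jointly.

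For coefficients that decay as $i^{-\alpha}$, the optimum at fixed confidence is $\tau^{-1/\alpha}$ bits. Random projections use $\tau^{-2}$ bits, and storing the best coefficients uses $\tau^{-2/(2\alpha-1)}\log N$. Finally, we show that a common basis is essential: with two bases, compressing the query as well can increase the cost exponentially.

## 1 Introduction

Search and clustering need a dataset mainly through its distances. A representation that preserves distances can therefore replace the data, even if it is too short to reconstruct them well.

Two kinds of representation are in common use. Random projections ignore the structure of an object and rely on averaging. Transform methods exploit that structure by keeping the largest Fourier or wavelet coefficients.

Vlachos, Freris and Kyrillidis [1] studied the second kind when both objects are compressed, each with its own coefficients. Their double-waterfilling algorithm extracts the tightest distance bounds from the stored coefficients and the discarded energy. At equal space, it outperformed random projections in their experiments, and on very sparse data it outperformed PCA.

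That optimality is relative to one representation. The experiments point to a larger question: *among all representations, how few bits does a compressible object need for its distances to be estimated?* Our **contributions** are as follows.

- We give an explicit rate, depending only on the sorted coefficient magnitudes of an object, and one encoder that attains it on every object (Theorem 1). Objects with unrelated supports, norms and decay can be compared.

- We prove a matching lower bound for every profile, dimension and failure probability (Theorem 2). Thus compressing the query costs only constant factors, and access to the whole dataset saves only constant factors.

- At fixed confidence, we show that the encoder is optimal on every class closed under shrinking coefficients, even when the queries belong to the class (Theorem 3).

- We examine over-complete bases, which [1] left for future work. With only two orthonormal bases, objects with a single nonzero coefficient can cost as much as arbitrary unit vectors (Theorem 4).

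## 2 Related Work

For arbitrary vectors the problem is well understood. Quantized random projections give error $\tau$ on the unit ball with $O(\tau^{-2}\log(1/\delta))$ bits, where $\delta$ is the failure probability [2, 3]. Alon and Klartag [4] found the optimal size for point sets in the ball, and Jain [5] completed the range of very small errors. Dirksen and Stollenwerk [6] refine the logarithmic factor using the geometry of the dataset, while keeping the factor $\tau^{-2}$. Zero failure probability and relative error are treated in [7] and [8]. The lower bounds for the ball do not apply to a prescribed compressible class.

It is known that skew helps. CountSketch [9] has error guarantees in terms of the discarded energy. Skimmed sketches [10] estimate inner products by treating heavy coordinates separately, and they are the closest precursor of our algorithm. Cormode and Muthukrishnan [11] obtain improved exponents for point queries and norms of Zipfian data, with essentially tight bounds for point queries. These works anticipate a polynomial gain on power laws, measured in counters. Coordinated sampling [12, 13] gives a different gain when supports overlap little.

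To our knowledge, no earlier result determines the cost in bits for general profiles. The exception is $\delta=0$, where the problem reduces to the classical metric entropy of symmetric sets; see [14].

We use several existing ideas.

- Fingerprints in place of addresses come from approximate membership [15].
- Sign bits estimate angles [16]. TurboQuant [17] applies them to a quantization residual.
- Periodic one-bit quantizers measure short distances [18].
- Reducing a class to its hardest box follows [19]. The information arguments are in the style of augmented indexing [20].
- The counting in Theorem 4 adapts lower bounds for simultaneous messages [21] and adjacency sketches [22].

The new part of the algorithm is a hierarchy of address lengths, with an estimator whose errors are summable over the hierarchy.

## 3 Estimating Distances from Compressed Data

A *scheme* uses a public random seed, independent of the data. As with the projection matrices in [1], the seed is not charged to the objects. For each seed, the encoder maps an object to a word of a prefix-free binary code.

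In a *two-sided* scheme, the decoder receives the words of $\mathbf x$ and $\mathbf q$. In a *one-sided* scheme, it receives the word of $\mathbf x$ and the query $\mathbf q$ itself. Every two-sided scheme yields a one-sided one.

A scheme has *accuracy* $\tau$ and *failure probability* $\delta$ on a set of pairs if, for each pair in the set, its output $\hat d$ satisfies
$$\Pr\big[\,|\hat d-\|\mathbf x-\mathbf q\||>\tau\,\big]\le\delta .$$
The numbers $\hat d\pm\tau$ can then serve as lower and upper bounds during search.

## 4 Notation

Let $X,Q\in\mathbb R^N$ be the coefficients of $\mathbf x,\mathbf q$ in a fixed orthonormal basis, so that $\|\mathbf x-\mathbf q\|=\|X-Q\|$. A complex coefficient counts as two real ones. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

The *profile* of $X$ is the list $a_1\ge\dots\ge a_N$ of its magnitudes. We write $\mathcal K(a)$ for the set of vectors whose profile is at most $a$ in every entry. A class is *solid* if it contains $Y$ whenever it contains some $X$ with $|Y_i|\le|X_i|$ for all $i$. Examples are $\mathcal K(a)$, $\ell_p$ balls, and Sobolev and Besov bodies.

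For $\tau>0$ and $0\le\delta\le1/4$, put
$$L=\min\{N,\lceil\log_2(1/\delta)\rceil\},\qquad t=\tau/\sqrt L,\qquad w_i=\min\{L,\ln(eN/i)\}.$$
Let $k\ge0$ be the least integer with $\sum_{i>k}a_i^2\le\tau^2$. The *rate* of $X$ is
$$R_{\tau,\delta}(X)=\sum_{i\le k}\left[\ln\Big(1+\frac{a_i^2}{t^2}\Big)+\min\Big\{\frac{a_i^2}{t^2},\,w_i\Big\}\right].\tag{1}$$
It is monotone in the profile. At fixed confidence we use the simpler quantity
$$R_\tau(X)=\sum_{i=1}^N\ln\big(1+X_i^2/\tau^2\big).$$
A termwise comparison gives
$$R_{\tau,\delta}(X)\le3L\,R_\tau(X)\le 3L\|X\|^2/\tau^2.\tag{2}$$

## 5 Motivation

The representation in [1] summarizes the discarded coefficients by their energy $e$. This can leave an uncertainty of order $\sqrt e$ in the distance. If we add $m$ random sign bits of the residual, we may hope to reduce it to $\sqrt{e/m}$. Coefficients above $\tau$ should then cost $\log(a_i/\tau)$ bits each, and the remainder $e/\tau^2$ bits in total. This is essentially $R_\tau$.

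There are three obstacles.

1. The budget does not pay for addresses, which cost up to $\log N$ bits each. Short fingerprints can collide, and a collision involving a large coefficient is very damaging.
2. A coefficient stored for one object may lie in the residual of the other. The decoder must evaluate their interaction without knowing the position.
3. Two objects of large norm may be close. Errors that are acceptable for their inner product then overwhelm their distance.

We meet the first two by letting the fingerprint length grow with the coefficient and sketching the residual at each shorter length. For the third, we choose a measure of residual size that is Lipschitz in the object.

## 6 Optimal Rates

**Theorem 1 (Universal encoder).** For all $N$, $\tau>0$ and $\delta\in[0,1/4]$, there is a two-sided scheme with accuracy $C\tau$ and failure probability $\delta$ on $\mathbb R^N\times\mathbb R^N$. For every seed, it encodes each $X$ in at most $C(1+R_{\tau,\delta}(X))$ bits.

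*Proof.* The scheme is given in Section 7 and analyzed in Appendix A.1. ∎

**Theorem 2 (Optimality for every profile).** Let $a\in\mathbb R^N$ be a profile, $\tau>0$ and $\delta\in[0,1/4]$.

1. Suppose a one-sided scheme has accuracy $\tau/100$ and failure probability $\delta$ for $X\in\mathcal K(a)$ and $\|Q\|\le\|a\|$. Then some $X\in\mathcal K(a)$ has expected word length at least $cR_{\tau,\delta}(a)$.
2. Suppose $V$ objects of $\mathcal K(a)$ are encoded jointly, with the same guarantee for each object and query. Then some database has expected length at least $cV R_{\tau,\delta}(a)$.

*Proof.* See Appendix A.3. ∎

Thus (1) is the cost of distance estimation, up to absolute constants in length and accuracy. The queries in Theorem 2 need not be compressible. At fixed confidence they can be taken from the class itself, and the class can be much more general.

**Theorem 3 (Optimality on every solid class).** Let $\mathcal K\subset\mathbb R^N$ be nonempty, bounded and solid. Let $B$ be the least maximum word length of a two-sided scheme with accuracy $\tau$ and failure probability $1/4$ on $\mathcal K\times\mathcal K$. Then
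$$1+B\ \asymp\ 1+\sup_{X\in\mathcal K}\ \sum_{i=1}^N\ln\Big(1+\frac{X_i^2}{\tau^2}\Big).$$
The upper bound is attained by a scheme that does not depend on $\mathcal K$. The lower bound also holds for one-sided schemes.

*Proof.* See Appendix A.4. ∎

**Remark 1 (The cost of positions).** Apply Theorem 3 to $\mathcal K(a)$ and to the box $\{X:|X_i|\le a_i\}$. The two costs have the same order. In the box, all objects share their important directions, which is the favorable situation for PCA. At fixed confidence, knowing those directions saves only a constant factor.

**Remark 2 (Special cases).** For the flat profile $a_i=N^{-1/2}$ and $\tau\le1/2$, (1) has order $N\ln(1+L/(N\tau^2))$. This is the per-point bound of [4], with $\log(1/\delta)$ in place of the logarithm of the number of points. For large coefficients in high dimension, the second term of (1) is the familiar $\log(1/\delta)$ bits per key of approximate membership [15].

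## 7 Algorithm for Rate-Optimal Distance Estimation

We scale the data so that $\tau=1$ and $t^2=1/L$.

### 7.1 The seed

Let $n=\lceil\log_2N\rceil$. The seed contains a uniformly random injection $h:\{1,\dots,N\}\to\{0,1\}^n$ and uniform signs $\sigma_1,\dots,\sigma_N$. For each *level* $j\ge0$, set
$$\ell_j=\min\{n,\ 2j+L+12\},\qquad (S_jF)_b=\sum_{i:\ h(i)\text{ begins with }b}\sigma_iF_i\quad\big(b\in\{0,1\}^{\ell_j}\big).$$
The seed also contains standard Gaussian vectors $g_{j,m}\in\mathbb R^{2^{\ell_j}}$ and $g'_{j,m}\in\mathbb R^N$, and uniform numbers $\xi_{j,m}\in[0,1)$. All these choices are independent.

### 7.2 Encoding

> **Encoding algorithm**
>
> 1. *Truncate.* Set all but the $k$ largest coefficients to zero. From now on, $X$ and $a$ refer to the truncated vector.
> 2. *Split.* Compute $r(X)=\big(\sum_i\min\{a_i^2,t^2w_i\}\big)^{1/2}$. Let $J\ge0$ be the least integer with $2^J\ge r(X)$. Let $s$ be the largest index with $a_s^2>t^2w_s$, or $0$ if there is none. Store $J$ and $s$. The *head* $\hat X$ consists of the $s$ largest coefficients, rounded toward zero to multiples of $t$. The *residual* is $U=X-\hat X$.
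> 3. *Store the head.* Give each head position $i$ the level $j=J+3\kappa_i$, where $\kappa_i=\lceil\log_2(|\hat X_i|/t)\rceil\ge0$. Store $\sigma_i\hat X_i$ and the first $\ell_j$ bits of $h(i)$. List the entries in the order of their first $\ell_J$ bits, and code those prefixes as a multiset.
> 4. *Sketch the residual.* For $1\le j\le J$, store $\nu_j=\min\{\lfloor\|S_jU\|\rfloor,2^{J+1}\}$ and the signs of $\langle g_{j,m},S_jU\rangle$ for $m\le100\cdot4^j(L+J-j)$.
> 5. *Store parities.* For $1\le j\le J$ and $m\le100\cdot4^jL$, store the parity of $\lfloor2^{-j}\langle g'_{j,m},X\rangle+\xi_{j,m}\rfloor$.
>
> If $L=N$, omit steps 4 and 5.

### 7.3 Decoding

Let $Q$ have head $\hat Q$, residual $W$ and parameter $J'$. By symmetry, assume $J'\le J$. Write $d=\|X-Q\|$ for the distance between the truncated vectors.

Let $\hat X^{(j)}$ and $\hat Q^{(j)}$ contain the head entries of level $j$. Put $H^{(j)}=\hat X^{(j)}-\hat Q^{(j)}$. Superscripts such as $\ge j$ denote sums over those levels, and $H=H^{\ge J'}=\hat X-\hat Q$. Expanding $\|H+U-W\|^2$ gives
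$$\begin{aligned}d^2={}&\sum_{j\ge J'}\langle H^{(j)},H^{\ge j}+H^{>j}\rangle_j+2\sum_{J'\le j<J}\langle H^{(j)},U\rangle_j+2\langle H^{\ge J},U\rangle_J\\&-2\langle H,W\rangle_{J'}-2\langle U,W\rangle_{J'}+\langle U,U\rangle_J+\langle W,W\rangle_{J'}.\end{aligned}\tag{3}$$
These are ordinary inner products. The subscript only records the level at which a term is estimated. A term of level $j$ involves head entries of level at least $j$, so the decoder can compute their images under $S_j$.

A term $\langle F,G\rangle_j$ is estimated as follows.

- If neither argument is a residual, use $\langle S_jF,S_jG\rangle$.
- If $G$ is a residual and $j=0$, use $0$.
- If $G$ is a residual and $j\ge1$, use $n_Fn_G\cos(\pi f)$. Here $f$ is the fraction of the level-$j$ signs stored for $G$ that differ from the corresponding signs for $F$. For a residual, the factor $n_F$ or $n_G$ is its stored $\nu_j$. If $F$ is not a residual, the decoder computes its signs and $n_F=\|S_jF\|$ directly.

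Finally, let $\varphi(y)=\mathbb E\operatorname{dist}(y\gamma,2\mathbb Z)$ for a standard normal $\gamma$. Appendix A.1 shows that $\varphi$ is strictly increasing on $[0,\infty)$.

> **Decoding algorithm**
>
> 1. If $L=N$, return $\|\hat X-\hat Q\|$.
> 2. Put $\rho=2^{J'}$. If $J'\ge1$, let $p$ be the fraction of level-$J'$ parities that differ, and put $d_0=\rho\,\varphi^{-1}(\min\{p,\varphi(1)\})$. If $d_0<\rho-120$, return $d_0$.
> 3. Otherwise, substitute the estimates into (3) to obtain $\hat D$, and return $\sqrt{\max\{\hat D,0\}}$.

Given random access to the seed, both algorithms use polynomially many arithmetic operations. The work of the decoder is polynomial in the lengths of the two words.

## 8 Over-complete Bases

Suppose that each object may use whichever of two bases compresses it better. An uncompressed query causes no difficulty: the decoder expands it in the basis of the object and applies Theorem 1. If the query is compressed too, the entire gain can disappear.

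**Theorem 4 (Two bases).** Let $a\in\mathbb R^m$ be any profile of norm one. Let $0<\tau\le1/15$, $0<\delta\le1/4$ and $L=\lceil\log_2(1/\delta)\rceil$. There are two orthonormal bases of $\mathbb R^N$, with $N\le m\,2^{CL/\tau^2}$, that have the following property.

Consider pairs in which $\mathbf x$ has profile $a$ in the first basis and $\mathbf q$ has profile $a$ in the second, padded with zeros. Every two-sided scheme with accuracy $\tau$ and failure probability $\delta$ on these pairs has maximum word length at least $cL/\tau^2$.

*Proof.* See Appendix A.5. ∎

By (2), $O(L/\tau^2)$ bits suffice for all unit vectors, so the bound is tight. For objects with one nonzero coefficient, the one-sided cost is only $O(L+\log(1/\tau))$. At fixed confidence the gap is exponential.

## 9 Mining in the Compressed Domain

### 9.1 Search and clustering

**Corollary 1.** Fix $V\ge2$ objects, including any queries, and $\eta\in(0,1)$. Each object $X$ can be encoded separately in $O(1+R_{c\tau,\eta/V^2}(X))$ bits so that, with probability at least $1-\eta$, both statements below hold.

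1. For every query and every $j$, the $j$-th reported neighbor has true distance within $2\tau$ of the $j$-th smallest distance.
2. For every partition into clusters, the root-mean-square distance to the centroids is estimated within $\tau/\sqrt2$.

*Proof.* By Theorem 1 and a union bound, all distances are estimated within $\tau$. Their order statistics then also move by at most $\tau$, which proves the first claim.

The mean squared distance to the centroids equals
$$\frac1V\sum_{\text{clusters }G}\frac1{2|G|}\sum_{X,Y\in G}\|X-Y\|^2.$$
Its square root is a weighted Euclidean norm of the distances, with total weight $1/2$. The triangle inequality proves the second claim. ∎

### 9.2 Comparison on power-law data

Power-law decay is the model proposed in [1] for its wavelet dataset.

**Corollary 2.** Let $a_i=i^{-\alpha}$ with $\alpha>1/2$. Let $\tau$ be small enough in terms of $\alpha$, and let $N\ge\tau^{-4/(2\alpha-1)}$. Put $w=\min\{L,\ln N\}$. For arbitrary queries, the optimal number of bits on $\mathcal K(a)$ is
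$$\Theta_\alpha\Big(w\cdot\min\Big\{\Big(\frac{L}{w\tau^2}\Big)^{1/(2\alpha)},\ \tau^{-2/(2\alpha-1)}\Big\}\Big).$$

*Proof.* Constants here may depend on $\alpha$. We have $k\asymp\tau^{-2/(2\alpha-1)}=O(\sqrt N)$, so $w_i\asymp w$ for $i\le k$. Put $s_0=(L/(w\tau^2))^{1/(2\alpha)}\ge1$. Then $a_i^2/t^2=w(s_0/i)^{2\alpha}$, and the minima in (1) sum to $\Theta(w\min\{s_0,k\})$.

The logarithms sum to at most $w\sum_i\ln(1+(s_0/i)^{2\alpha})=O(ws_0)$. Since $a_i^2/t^2=O(L(k/i)^{2\alpha})$, they also sum to $O(k\ln(2L))=O(kw)$. The result keeps its order when $\tau$ changes by a constant factor, so Theorems 1 and 2 apply. ∎

At fixed confidence, the costs compare as follows.

| Representation | Bits per object | $\alpha=1$ |
|---|---|---|
| Quantized random projection | $\tau^{-2}$ | $\tau^{-2}$ |
| Best coefficients with their positions | $\tau^{-2/(2\alpha-1)}\log N$ | $\tau^{-2}\log N$ |
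| Optimal (Section 7) | $\tau^{-1/\alpha}$ | $\tau^{-1}$ |

The second row equals the optimum for $\delta=0$. Keeping the best coefficients, as [1] does, is therefore the right choice when the bounds must never fail. Its exponent is better than that of random projections exactly when $\alpha>1$. Once a fixed failure probability is allowed, both methods are polynomially suboptimal for every $\alpha>1/2$.

## 10 Conclusion

We have determined the bit cost of distance estimation for every coefficient profile in an orthonormal basis. A single per-object encoder attains it, with both the object and the query compressed.

The results are theoretical. The constants are large, and we have not tested the scheme on data. Two questions remain open. One is the cost at very small $\delta$ when the queries are also confined to $\mathcal K(a)$. The other is the cost for natural pairs of bases, such as Fourier and wavelets, since the bases in Theorem 4 are adversarial.

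## Appendix

### A.1 Proof of Theorem 1

We keep $\tau=1$ and write $R$ for the rate of the original vector. Truncation changes a distance by at most $2$, so it suffices to estimate $d$ within a constant.

**The split.** Write $r=r(X)$. For $i\le s$ we have $\min\{a_i^2,t^2w_i\}\ge t^2w_s\ge t^2$. For $i>s$ the minimum equals $a_i^2$. Hence
$$sw_s\le Lr^2\le R,\qquad \|U\|^2\le st^2+\sum_{i>s}a_i^2\le r^2\le4^J,\tag{4}$$
where $sw_s=0$ if $s=0$. Sorting magnitudes and clipping them at fixed thresholds are both $1$-Lipschitz maps. Therefore
$$|r(X)-r(Q)|\le d.\tag{5}$$
We will also use the following consequence of $m!\ge(m/e)^m$:
$$\sum_{i\le m}\ln(eN/i)\le2m\ln(eN/m)\qquad(1\le m\le N).\tag{6}$$

**Length.** Self-delimiting codes for $s$ and $J$ take $O(1+R)$ bits. The value of head entry $i$ and its at most $6\kappa_i$ address bits beyond the first $\ell_J$ take $O(1+\kappa_i)$ bits. Head magnitudes exceed $t$, so the logarithms in (1) cover this cost.

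For $s\ge1$, the number of multisets of $s$ prefixes is at most $(e(1+2^{\ell_J}/s))^s$. Its logarithm is $O(s\ln(eN/s))$, because $2^{\ell_J}\le2N$. It is also $O(sL+4^J)$, because $2^{\ell_J}\le2^{L+12}4^J$. Since $4^J\le\max\{1,4r^2\}$, the prefixes take $O(sw_s+4^J)=O(1+R)$ bits.

Steps 4 and 5 are empty if $J=0$. Otherwise they take $O(4^JL)=O(Lr^2)=O(R)$ bits. Each field is self-delimiting or has a length determined by earlier fields, so the code is prefix-free.

**The case $L=N$.** All addresses are complete, and (6) gives $r^2\le2$. By (4), the output is always within $2\sqrt2$ of $d$.

From now on $L<N$, so $2^{-L}\le\delta$.

**Weights of the terms.** Set $|U|_*=2^J$ and $|W|_*=2^{J'}$. For every other argument $F$ in (3), set $|F|_*=\|F\|$. The *weight* of $\langle F,G\rangle_j$ is $2^{-j}|F|_*|G|_*$. Let $\Omega$ be the sum of the weights, and put $\Delta=d+2^J$. We claim that
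$$\Omega\le C\Delta.\tag{7}$$

The vector $\hat X^{\le j}$ vanishes for $j<J$. For $j\ge J$, it has at most $s$ nonzero entries, each of size at most $t2^{(j-J)/3}$. By (4),
$$\|\hat X^{\le j}\|\le2^{J+(j-J)/3}.$$
The same holds for $\hat Q$ with $J'$. Consequently
$$\beta_j:=2^{-j}\|H^{(j)}\|\le\mathbf 1_{j\ge J}\,2^{-2(j-J)/3}+\mathbf 1_{j\ge J'}\,2^{-2(j-J')/3}.$$
Also $\|H\|\le d+\|U\|+\|W\|\le2\Delta$. Removing the lower levels from $H$ gives
$$\|H^{\ge j}\|,\ \|H^{>j}\|\le4\Delta\,2^{\max\{j-J,0\}/3}.$$

Since $J'\le J$, the first sum in (3) has weight at most $16\Delta\sum_{u\ge0}2^{-u/3}$. The second has weight at most $2^J\sum_j\beta_j=O(\Delta)$. Each of the remaining five terms has weight at most $4\Delta$. This proves (7).

**Hashing error.** Two distinct positions collide at level $j$ with probability at most $p_j=4^{-j}2^{-L-12}$. Averaging over the signs gives, for fixed $F$ and $G$,
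$$\mathbb E\big(\langle S_jF,S_jG\rangle-\langle F,G\rangle\big)^2\le p_j\sum_{i<i'}(F_iG_{i'}+F_{i'}G_i)^2\le2p_j\|F\|^2\|G\|^2.\tag{8}$$

The arguments and levels in (3) do not depend on the seed. Replace every term by its hashed version $\langle S_jF,S_jG\rangle$. By Minkowski's inequality, the total error has second moment at most $8\cdot2^{-L-12}\Omega^2$. It therefore exceeds $\Omega$ with probability at most $2^{-L-9}$.

At most five terms at each level involve a residual. By (8), an argument $F$ of such a term satisfies $\|S_jF\|>2\|F\|$ with probability at most $2p_j/9$. Outside an event of probability $2^{-L-10}$, this happens for none of these arguments. In that case $\nu_j$ is within $1$ of the true norm wherever it is used.

**Sign error.** Condition on $h$ and $\sigma$. A Gaussian sign separates two nonzero vectors at angle $\theta$ with probability $\theta/\pi$. Consider a term of level $j\ge1$ whose second argument is a residual with parameter $I\in\{J,J'\}$. If either hashed vector is zero, the estimate is exact. Otherwise, Hoeffding's inequality gives
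$$\Pr[\,|\pi f-\theta|>2^{-j}\,]\le2e^{-20(L+I-j)}.$$
These probabilities sum to less than $2^{-L-10}$.

Outside the bad events, the angle error changes a term by at most four times its weight. A residual $G$ used at level $j$ satisfies $1\le2^{-j}|G|_*$, so each rounded norm changes the term by at most twice its weight. At level $0$, the estimate $0$ errs by at most four times the weight. Altogether,
$$|\hat D-d^2|\le17\,\Omega\le C(d+2^J).\tag{9}$$

**Short distances.** For real $u,z$ and uniform $\xi$, the integers $\lfloor u+\xi\rfloor$ and $\lfloor u+z+\xi\rfloor$ have different parities with probability $\operatorname{dist}(z,2\mathbb Z)$. Each level-$J'$ parity therefore differs with probability $\varphi(d/\rho)$.

The Fourier series of the triangular wave gives, with sums over positive odd $m$,
$$\varphi(y)=\frac12-\frac4{\pi^2}\sum_{m}\frac{e^{-\pi^2m^2y^2/2}}{m^2},\qquad\varphi'(y)=4y\sum_{m}e^{-\pi^2m^2y^2/2}>0\quad(y>0).$$
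For $0<y\le1$, at least $1/(3y)$ positive odd integers satisfy $my\le1$. Hence $\varphi'(y)\ge\frac43e^{-\pi^2/2}>1/120$ on this interval.

If $J'\ge1$, Hoeffding's inequality gives $|p-\varphi(d/\rho)|\le1/\rho$, except with probability $2e^{-200L}$. It follows that
$$|d_0-\min\{d,\rho\}|\le120.$$

If the decoder returns $d_0$, then $d<\rho$ and the error is at most $120$.

Otherwise $\rho\le d+240$, which also holds when $J'=0$. By (5),
$$2^J\le1+2r(X)\le1+2\rho+2d\le481+4d.$$
Now (9) gives $|\hat D-d^2|\le C(1+d)$. The error of the output is at most $\min\{\sqrt{C(1+d)},\,C(1+d)/d\}$, which is bounded by a constant.

The four bad events have total probability less than $2^{-L}$. ∎

### A.2 Tools for the lower bounds

**Repetition.** The median of $2m+1$ independent copies of a scheme fails with probability at most $(4\delta(1-\delta))^m$. Since $\delta\le1/4$ and $\delta<2^{1-L}$,
$$4\delta(1-\delta)\le\min\{3/4,\,2^{3-L}\}\le(3/4)^{L/4}.$$
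At the price of an absolute constant factor in length, we may therefore assume that the failure probability is at most $5^{-L}/1000$. We do so in all three lower bounds.

**Lemma 1 (Independent pieces).** Let $Z_1,\dots,Z_g$ be independent and uniform on finite sets $\mathcal F_1,\dots,\mathcal F_g$. Let $M$ be a prefix-free encoding of them with an independent seed $\omega$. Suppose that, for each $j$, the data $M,\omega,Z_1,\dots,Z_{j-1}$ determine a list of size at most $\Lambda_j$ that contains $Z_j$ with probability at least $0.99$. Then
$$\mathbb E|M|\ge\sum_j\big(\tfrac12\log_2|\mathcal F_j|-\log_2\Lambda_j\big).$$

*Proof.* Write $\mathsf H$ for entropy in bits. Kraft's inequality and the chain rule give
$$\mathbb E|M|\ge \mathsf H(M\mid\omega)\ge\sum_j\big(\log_2|\mathcal F_j|-\mathsf H(Z_j\mid M,\omega,Z_{<j})\big).$$
By Fano's inequality for lists, the last entropy is at most $0.081+\log_2\Lambda_j+0.01\log_2|\mathcal F_j|$. This suffices if $|\mathcal F_j|\ge2$. If $|\mathcal F_j|=1$, the entropy is zero. ∎

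Put $N'=\lceil N/2\rceil$. Fix disjoint sets of coordinates $P_1,\dots,P_{N'}$ with $|P_i|=\lfloor\sqrt{N'/i}\rfloor$. They exist because $\sum_i|P_i|\le2N'-\sqrt{N'}\le N$.

**Lemma 2 (Packing by positions and signs).** Let $I\subseteq\{1,\dots,N'\}$, $\lambda>0$ and $0\le v_i\le\ln(eN/i)$. Suppose $\Gamma_I=\sum_{i\in I}v_i>0$. Consider the vectors that have one entry $\pm\lambda\sqrt{v_i}$ in each $P_i$ with $i\in I$, and zeros elsewhere. At least $e^{\Gamma_I/120}$ of them have pairwise squared distances at least $\frac25\lambda^2\Gamma_I$.

*Proof.* Index $i$ has $q_i=2|P_i|\ge\max\{2,\sqrt{N'/i}\}$ choices of position and sign. Thus $e^{v_i}\le2eq_i^2\le q_i^5$.

Make the choices uniformly and independently, and let $A_i$ indicate agreement at $i$ with a fixed selection. With $u=v_i/10$, we have $e^u\le\sqrt{q_i}$, so
$$\mathbb Ee^{uA_i}=1+\frac{e^u-1}{q_i}\le1+\frac{ue^u}{q_i}\le e^{u/\sqrt2}.$$
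Markov's inequality gives
$$\Pr\Big[\sum_{i\in I} v_iA_i\ge0.8\,\Gamma_I\Big]\le e^{-(0.8-1/\sqrt2)\Gamma_I/10}\le e^{-\Gamma_I/120}.$$
Each disagreement contributes at least $2\lambda^2v_i$ to the squared distance. Selecting vectors greedily, and discarding those that are too close, proves the lemma. ∎

### A.3 Proof of Theorem 2

Scale so that $\tau=1$, and put $\varepsilon=1/100$. We may assume $k\ge1$, so that $A=\|a\|>1$. Define
$$v_i=\min\{a_i^2/t^2,w_i\},\qquad\Gamma=\sum_{i\le k}v_i.$$
Let $B$ be the supremum of the expected word length over $\mathcal K(a)$. We bound the two parts of (1) in turn.

**Probes.** For a unit vector $u$, query $Au$ and $-Au$. Both distances are at most $2A$, so their squares are estimated within $5\varepsilon A$. The squares differ by $4A\langle X,u\rangle$. We thus obtain $\langle X,u\rangle$ within $3\varepsilon$, and we call this a *probe*. Any fixed collection of at most $5^L$ probes is entirely correct with probability at least $0.99$.

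Below, $X$ is always a sum of independent pieces on disjoint sets of coordinates. A probe supported on one of these sets sees only the corresponding piece.

Suppose a piece ranges over at most $\lceil e^{L/120}\rceil$ vectors, at pairwise distances greater than $6\varepsilon$. Probe in the directions of all their differences. There are at most $5^L$ such probes, and if they are correct, only the true piece is consistent with them. Lemma 1 then applies with $\Lambda_j=1$.

**The minima, when $\Gamma\ge2L$.** The $v_i$ are nonincreasing, so $\sum_{i\le N'}v_i\ge\Gamma/2\ge L$. Each $v_i$ is at most $L$. Divide $\{1,\dots,N'\}$ greedily into groups $I$ with $L\le\Gamma_I<2L$, leaving a remainder of weight below $L$. There are at least $\Gamma/(6L)$ groups.

For each group, Lemma 2 with $\lambda=t$ provides $\lceil e^{L/120}\rceil$ vectors at squared distances at least $2/5$. A sum of one vector from each group lies in $\mathcal K(a)$, because $t\sqrt{v_i}\le a_i$. Lemma 1 gives $B\ge c\Gamma$.

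**The minima, when $\Gamma<2L$.** Since $\|a\|>1$, there is $\lambda>0$ with
$$\sum_i\min\{a_i^2,\lambda^2\ln(eN/i)\}=1.$$
Put $v_i'=\min\{a_i^2/\lambda^2,\ln(eN/i)\}$. The minimality of $k$ gives $\sum_{i\ge k}a_i^2>1$. Hence $v_m'=\ln(eN/m)$ for some $m\ge k$. Monotonicity and (6) yield
$$\sum_iv_i'\ge m\ln(eN/m)\ge k\ln(eN/k)\ge\Gamma/2.$$

The first $N'$ indices carry at least half of this sum, and $\lambda^2\sum_iv'_i=1$. Lemma 2 therefore gives $\lceil e^{\Gamma/480}\rceil\le\lceil e^{L/120}\rceil$ vectors of $\mathcal K(a)$ at squared distances at least $1/5$. Lemma 1, with one piece, again gives $B\ge c\Gamma$.

**The logarithms.** Let $p$ be the number of indices $i\le k$ with $a_i\ge t$. These have $v_i\ge1$, so $p\le\Gamma$. For $p<i\le k$ we have $\ln(1+a_i^2/t^2)\le a_i^2/t^2=v_i$. We may thus assume $p\ge1$.

Put $p_0=\min\{p,L\}$ and $t_0=1/\sqrt{p_0}$. Choose $X_i$ independently and uniformly from $t_0\mathbb Z\cap[-a_i,a_i]$ for $i\le p$, and set the other coordinates to zero. Coordinate $i$ has at least $\max\{1,a_i/t_0\}$ possible values. Divide the $p$ coordinates into at most $2p/p_0$ pieces of dimension at most $p_0$.

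Probe each piece along a $1/2$-net of its unit sphere, of size at most $5^{p_0}$. Two grid points consistent with all the answers are at distance at most $12\varepsilon<1$. Their difference is $t_0z$, where $z$ is an integer vector with $\sum|z_i|\le\sum z_i^2\le p_0$. The list of consistent points therefore has at most $2^{p_0}\binom{2p_0}{p_0}\le8^{p_0}$ members. Writing $\ln^+y=\ln\max\{1,y\}$, we get from Lemma 1 that
$$B\ge\tfrac12\sum_{i\le p}\ln^+(a_i/t_0)-6p.\tag{10}$$

For $i\le p$,
$$\ln\Big(1+\frac{a_i^2}{t^2}\Big)\le2\ln^+\frac{a_i}{t_0}+\ln\Big(1+\min\Big\{\frac{a_i^2}{t^2},\frac L{p_0}\Big\}\Big).$$
Since $L/p_0\le\min\{L,N/i\}$, the last logarithm is at most $v_i$. Together with (10) and $p\le\Gamma\le CB$, this gives
$$R_{1,\delta}(a)\le2\sum_{i\le p}\ln^+(a_i/t_0)+2\Gamma\le CB.$$

For joint encoding, draw the $V$ objects independently in each construction, and apply Lemma 1 to all their pieces together. Each bound is multiplied by $V$. ∎

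### A.4 Proof of Theorem 3

Concavity gives $R_{\tau/C}\le C^2R_\tau$ for $C\ge1$. The upper bound follows from this, Theorem 1 and (2).

For the lower bound, scale so that the accuracy is $\varepsilon=1/100$, and fix $Y\in\mathcal K$. By the same inequality, it suffices to prove $B\ge c(R_1(Y)-1)$. We use only objects and queries in the box $\{X:|X_i|\le|Y_i|\}\subseteq\mathcal K$.

**Merging small coordinates.** Divide the coordinates with $|Y_i|<1$ into groups of energy in $[1,2)$, leaving a remainder of energy below $1$. Replace each group by the single direction of $Y$ restricted to that group. The box now contains an isometric copy of $\prod_{i\le m}[-b_i,b_i]$, where $b_1\ge\dots\ge b_m\ge1$ and
$$R_1(Y)\le1+2\sum_{i\le m}\log_2(2b_i).$$
If $m=0$, there is nothing to prove.

**Selecting scales.** For $0\le l\le\log_2m$, let $I_l$ be the set of integers in $(2^{l-1},2^l]$. Put
$$n_l=|I_l|\ge2^{l-1},\qquad\rho_l=b_{2^l},\qquad T_l=2^l\log_2(2\rho_l).$$
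Then $\sum_i\log_2(2b_i)\le\sum_lT_l$.

Call $l$ *good* if $2^l\rho_l\ge2^{l'}\rho_{l'}$ for all $l'>l$. Given any $l$, a maximizer $l'\ge l$ of $2^{l'}\rho_{l'}$ is good. It satisfies $\rho_l\le2^{l'-l}\rho_{l'}$, and hence $T_l\le2^{l-l'}(1+l'-l)T_{l'}$. Summing over $l$ gives
$$\sum_lT_l\le4\sum_{l\text{ good}}T_l.$$

For each good $l$, take a maximal $(\sqrt{n_l}/5)$-separated set $\mathcal F_l$ in $[-\rho_l,\rho_l]^{I_l}$. A ball of this radius has volume at most $(\sqrt{2\pi e}/5)^{n_l}\le1$. Thus $|\mathcal F_l|\ge(2\rho_l)^{n_l}$, and $\log_2|\mathcal F_l|\ge T_l/2$. Let $X$ be the sum of independent uniform pieces $Z_l\in\mathcal F_l$ over the good $l$.

**Recovering a piece.** Suppose that the pieces before $Z_l$ are known. For $\sigma\in\{\pm1\}^{I_l}$, use the queries
$$Q_\pm=\sum_{l'<l}Z_{l'}\pm\rho_l\sigma,$$
which lie in the box. Because $l$ is good, the pieces with $l'\ge l$ have total energy at most
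$$\sum_{l'\ge l}2^{l'}\rho_{l'}^2\le2^{l+1}\rho_l^2\le4n_l\rho_l^2.$$
Both distances are therefore at most $3\rho_l\sqrt{n_l}$, and their squares are estimated within $7\varepsilon\rho_l\sqrt{n_l}$. The difference of the squares gives $\langle Z_l,\sigma\rangle$ within $3.5\varepsilon\sqrt{n_l}$.

Each query fails with probability at most $1/5000$. By Markov's inequality, with probability at least $0.99$ the estimate is correct for at least $95\%$ of all $\sigma$.

At most one member of $\mathcal F_l$ can agree with $95\%$ of the estimates. Indeed, the difference $z$ of two such members would satisfy $|\langle z,\sigma\rangle|\le0.07\sqrt{n_l}<\|z\|/2$ for at least $90\%$ of all $\sigma$. But $\mathbb E\langle z,\sigma\rangle^4\le3\|z\|^4$, so the Paley–Zygmund inequality gives $\Pr[|\langle z,\sigma\rangle|\ge\|z\|/2]\ge3/16$.

Lemma 1 now gives $B\ge c\sum_{l\text{ good}}T_l$, as required. ∎

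### A.5 Proof of Theorem 4

We use the following theorem of Marcus, Spielman and Srivastava [23]: for $D\ge2$, the edges of every $D$-regular bipartite graph can be signed so that the signed adjacency matrix has operator norm at most $2\sqrt{D-1}$.

**A family of graphs.** Put
$$D=\lfloor1/(100\tau^2)\rfloor\ge2,\qquad P=2^L,\qquad T=2^{DL},\qquad n=TDP.$$
Consider bipartite graphs made of $T$ disjoint blocks. Each block has $D$ left groups and $D$ right groups, all of size $P$. Within a block, each left group is joined to each right group by a perfect matching.

Every such graph is $D$-regular, with $n$ vertices on each side and $E=nD$ edges. The number of these graphs is $(P!)^{TD^2}\ge2^{EL/2}$.

**The bases.** Given a graph, let $A$ be its signed biadjacency matrix divided by $2\sqrt D$, with the signs chosen so that $\|A\|\le1$. In $\mathbb R^{2n}$, define
$$\mathbf x_u=(e_u,0),\qquad\mathbf q_v=\big(Ae_v,\ (I-A^{\mathsf T}A)^{1/2}e_v\big).$$
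Each family is orthonormal, and $\langle\mathbf x_u,\mathbf q_v\rangle=A_{uv}$.

Embed these vectors in dimension $N=2nm\le m\,2^{CL/\tau^2}$. Any $n$ disjointly supported copies of $a$ are also orthonormal. There is therefore an orthonormal basis in which every $\mathbf x_u$ has profile $a$, and another in which every $\mathbf q_v$ does.

Nonadjacent vertices have distance $\sqrt2$. For adjacent vertices, the squared distance is $2\pm D^{-1/2}$, so the distance differs from $\sqrt2$ by at least $1/(4\sqrt D)>2\tau$. A correct estimate thus decides adjacency.

**Counting.** Suppose that every graph has a scheme whose words, after repetition, have at most $B$ bits. The scheme may depend on the graph.

Each of the $E$ edges is specified by the partner of a left vertex in one right group. That partner is found with $P$ adjacency tests, each of which fails with probability at most $1/(100P)$. For some seed, at most $E/100$ partners are found incorrectly.

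Fix such a seed. The guessed partners are determined by the $2n$ words, padded to $B$ bits, and by a table of $4^B$ adjacency decisions. A given list of guesses is within $E/100$ errors of at most $2^{0.081E}P^{E/100}\le2^{EL/10}$ graphs. Comparing with the number of graphs gives
$$0.4\,nDL\le2nB+4^B.$$

If $B\le DL/10$, the right side is at most $0.2\,nDL+T<0.4\,nDL$, a contradiction. Some graph therefore requires more than $DL/10$ bits after repetition, and at least $cL/\tau^2$ bits before it. ∎
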